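# MINIMAX EFFICIENCY OF LOCAL POLYNOMIAL ESTIMATORS IN AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

Estimation of $f(0)$ is considered for functions on the line whose $(m-1)$st derivative is $\mathrm{Lip}(M)$, $m\ge2$, under an arbitrary design. The local polynomial estimator of degree $m-1$, with the best bandwidth for the design and for $M$, is compared with the linear minimax estimator. For every $m$, the triangular weight maximizes the worst efficiency over all designs among weights that do not increase with distance. The maximin efficiency is $1/4$ for local linear fits and is of exact order $m4^{-m}$ in general. The Epanechnikov weight attains at least 96% of this value, but for local linear fits it is not maximin. The 99% efficiency that Zhao found for it when $m=2$ is shown to be its minimum over all designs with a symmetric unimodal density.

*AMS subject classifications.* Primary 62G08; secondary 62C20, 41A44.

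*Key words and phrases.* Linear minimax estimation, irregular design, local polynomial, triangular kernel, Epanechnikov kernel.

## 1. Introduction.

Let $\mu$ be a measure on the line, finite on bounded sets. We call it the design. Suppose that $f(0)$ is to be estimated from

$$dY(t)=f(t)\,d\mu(t)+dW(t),$$

where $W$ is Gaussian white noise with intensity $\mu$. The choice $\mu=\sigma^{-2}dt$ gives the usual white noise model. The choice $\mu=\sum\sigma_i^{-2}\delta_{x_i}$ gives regression at arbitrary points $x_i$ with error variances $\sigma_i^2$. Fix an integer $m\ge2$, assume that the support of $\mu$ has at least $m$ points, and let

$$\mathscr F_M=\{f\in L_2(\mu):\ |f^{(m-1)}(x)-f^{(m-1)}(y)|\le M|x-y|\text{ for all }x,y\in\mathbb R\}.$$

Write $\|\cdot\|$ for the norm of $L_2(\mu)$. A linear estimator $\int g\,dY$, $g\in L_2(\mu)$, has maximum bias and standard deviation

$$B(g)=\sup_{f\in\mathscr F_M}\Big|\int gf\,d\mu-f(0)\Big|,\qquad S(g)=\|g\|.$$

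The linear minimax risk is $\mathscr M(\mu)=\inf_g\{B(g)^2+S(g)^2\}$.

A *weight* is a nonincreasing function $w:[0,\infty)\to[0,\infty)$. Let $\mathscr P$ denote the polynomials of degree less than $m$, and put $d\nu=w(|t|/h)\,d\mu$. A bandwidth $h$ is allowed if $\int r^2d\nu$ is finite and positive for all nonzero $r\in\mathscr P$. The local polynomial estimator of degree $m-1$ then has kernel $g_h(t)=w(|t|/h)p(t)$, where $p\in\mathscr P$ is determined by

$$\int pr\,d\nu=r(0),\qquad r\in\mathscr P.\tag{1}$$

Its efficiency in the design $\mu$, and its worst efficiency, are

$$e(w,\mu)=\frac{\mathscr M(\mu)}{\inf_h\{B(g_h)^2+S(g_h)^2\}},\qquad e_m(w)=\inf_\mu e(w,\mu).$$

The bandwidth may thus depend on $\mu$ and $M$, as the linear minimax estimator does, but not on the data.

Zhao (1997) found the linear minimax estimator for $m=2$ and Lebesgue measure. She deduced that the Epanechnikov weight $1-u^2$ is 99% efficient, which confirmed a conjecture of Sacks and Ylvisaker (1981). Gao (2018) solved the corresponding problem on a half line. For smooth positive design densities, the Epanechnikov weight is asymptotically best at interior points [Fan (1993), Fan, Gasser, Gijbels, Brockmann and Engel (1997)], and the triangular weight $1-u$ is best at an endpoint [Cheng, Fan and Marron (1997)]. Armstrong and Kolesár (2020) computed asymptotic efficiencies over $\mathscr F_M$ for locally uniform designs, and Gaïffas (2005) obtained rates for regularly varying design densities.

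For a given finite design, Sacks and Ylvisaker (1978) and Armstrong and Kolesár (2018) found the linear minimax estimator when only the Taylor remainder at 0 is bounded. Imbens and Wager (2019) computed it numerically under a bound on $f''$. They observed that, for a discrete design, the relative performance of local linear regression varies erratically with the sample size. We know of no published lower bound for $e(w,\mu)$ that holds in all designs.

We ask how much of Zhao's 99% survives when the design is arbitrary, and which weight preserves the most. Theorem 2 shows that for every degree the answer is the triangular weight:

$$\max_w e_m(w)=e_m\big((1-u)_+\big)=c_m^2,$$

where $c_m$ is the constant in (2) below. In Section 3 we prove that $c_2^2=1/4$ and that $c_m^2$ is of order $m4^{-m}$. We do not have a closed form for $c_m$ when $m\ge3$. Section 4 treats the Epanechnikov weight. Section 5 shows that no positive bound holds for the Gaussian weight, or for local linear fits with any radial weight in the plane.

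## 2. Main results.

Replacing $f$ by $f/M$ and $\mu$ by $M^2\mu$ reduces the problem to $M=1$, which we assume from now on. Let $\mathscr H$ be the set of functions on the line whose $(m-1)$st derivative is $\mathrm{Lip}(1)$. Let $\mathscr H_0$ consist of those that vanish outside $(-1,1)$. For a finite set $Z\subset(-1,1)\setminus\{0\}$, put

$$E(Z)=\max\{f(0):f\in\mathscr H_0,\ f=0\text{ on }Z\},\qquad \Pi(Z)=\frac1{m!}\prod_{z\in Z}|z|.$$

The maximum exists by the Arzelà–Ascoli theorem. Define

$$c_m=\inf_{\#Z=m-1}\frac{E(Z)}{\Pi(Z)}.\tag{2}$$

Adjoining points close to 1 shows that $E(Z)\ge c_m\Pi(Z)$ whenever $\#Z\le m-1$. It will be seen in Theorem 3, whose proof does not use the lemmas or theorems of this section, that $0<c_m\le1$.

Two standard inequalities are needed. If $f\in\mathscr H$ and $r\in\mathscr P$ interpolates $f$ at $x_1,\dots,x_m$, with repeated nodes understood in the sense of Hermite, then

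$$|f(t)-r(t)|\le\frac1{m!}\prod_{i=1}^m|t-x_i|.\tag{3}$$

Also, for every $g$ and every $f\in\mathscr F_1$,

$$f(0)\le B(g)+\|f\|\,S(g),\qquad\text{and hence}\qquad \mathscr M(\mu)\ge\frac{f(0)^2}{1+\|f\|^2}.\tag{4}$$

This is the elementary half of the duality of Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991). Our plan is to apply (4) to a function that has the same interior zeros as the local polynomial kernel.

Call a weight *regular* if it is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. For such a weight every $h>h_0$ is allowed, where $h_0$ is the infimum of those $h$ for which $(-h,h)$ contains $m$ points of the support of $\mu$. Put $a=p(0)$ and $q=p/a$. By (1) and the Cauchy–Schwarz inequality, $a>0$ and

$$\frac1a=\int q^2d\nu=\min\Big\{\int r^2d\nu:\ r\in\mathscr P,\ r(0)=1\Big\}.\tag{5}$$

The first lemma is the classical argument for the zeros of quasi-orthogonal polynomials [Szegő (1975), Section 3.3]. See Sidorenko and Riedel (1993) for the connection between local polynomial kernels and sign changes.

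**LEMMA 1.** *Let $w$ be regular and $h>h_0$. Then $q$ changes sign at $m-2$ or more points of $(-h,h)$.*

PROOF. By (1), $\int tq(t)r(t)\,d\nu=0$ for all $r$ of degree at most $m-2$. Let $y_1,\dots,y_l$ be the points of $(-h,h)$ at which $tq(t)$ changes sign.

Suppose $l\le m-2$, and take $r=\prod(t-y_i)$. Then $tqr$ has constant sign on $(-h,h)$ and integral zero. So $\nu$ is carried by the zeros of $tq$ in $(-h,h)$. There must be at least $m$ such zeros, because $h$ is allowed. As $tq$ has degree at most $m$, they are all simple, and $l=m$. This is a contradiction. Hence $l\ge m-1$, and at most one of the $y_i$ is 0. □

The next lemma bounds the bias and the test function by the same multiple of $|q|$.

**LEMMA 2.** *Let $w$ be regular and $h>h_0$, and write $u=|t|/h$. There is a number $A$, $0<A\le h^m/m!$, with the following properties.*

(a) *For each $f\in\mathscr H$ there is $r\in\mathscr P$ with $r(0)=f(0)$ and $|f-r|\le Au|q|$ on $[-h,h]$.*

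(b) *There is $\varphi\in\mathscr H$, vanishing outside $(-h,h)$, with $\varphi(0)\ge c_mA$ and $|\varphi|\le A(1-u)|q|$ on $[-h,h]$.*

PROOF. The map $f\mapsto h^mf(\cdot/h)$ preserves $\mathscr H$, so we may take $h=1$. By Lemma 1,

$$q(t)=(1-\beta t)\,q_0(t),\qquad q_0(t)=\prod_{z\in Z_0}(1-t/z),$$

where $\beta$ is real and $Z_0\subset(-1,1)\setminus\{0\}$ consists of $m-2$ points at which $q$ changes sign.

(i) Suppose $|\beta|>1$. Then $1/\beta\notin Z_0$, since $q$ does not change sign at a double zero. Put $Z=Z_0\cup\{1/\beta\}$ and $A=\Pi(Z)$, so that

$$A|q(t)|=\frac1{m!}\prod_{z\in Z}|t-z|.$$

Part (a) is (3) with the nodes $Z\cup\{0\}$. For (b), let $\varphi$ attain $E(Z)$. Apply (3) to $\varphi$, using as nodes $Z$ and whichever of $\pm1$ is nearer to $t$. The interpolant is zero, and the bound follows.

(ii) Suppose $|\beta|\le1$, and put $A=\Pi(Z_0)$. Let $r_\pm$ interpolate $f$ on $Z_0\cup\{0,\pm1\}$. By (3),

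$$|f-r_\pm|\le A|t|\,|q_0|\,(1\mp t)\quad\text{on }[-1,1].$$

Then $r=\frac12(1+\beta)r_++\frac12(1-\beta)r_-$ satisfies (a), because

$$\tfrac12(1+\beta)(1-t)+\tfrac12(1-\beta)(1+t)=1-\beta t\ge0.$$

For (b), let $\varphi$ attain $E(Z_0)$. Since $m\ge2$, both $\varphi$ and $\varphi'$ vanish at $\pm1$. Using the nearer endpoint as a double node gives

$$|\varphi|\le A|q_0|(1-|t|)^2\le A|q_0|(1-|t|)(1-\beta t).\qquad\square$$

We measure the distance of a regular weight from the triangular one by

$$\delta(w)=\sup_{0\le u<1}\frac{\{w(u)-(1-u)\}^2}{2w(u)}.$$

The estimator does not change when $w$ is multiplied by a constant, so any normalization of $w$ may be used here.

**THEOREM 1.** *Let $w$ be regular with $\delta(w)<\infty$, and put $C=\{1+\delta(w)\}/c_m$. Take any design and any linear estimator $g$ with $B(g)<\infty$. If $B_*>CB(g)$ and $S_*>CS(g)$, then there is a bandwidth $h$ for which*

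$$B(g_h)<B_*\qquad\text{and}\qquad S(g_h)<S_*.$$

*In particular, $e_m(w)\ge C^{-2}$.*

PROOF. Write $B_h=B(g_h)$, $S_h=S(g_h)$ and $\delta=\delta(w)$.

(i) Fix $h>h_0$. By (5), $d\pi=aq^2d\nu$ is a probability measure, carried by $(-h,h)$. Put $s=\int u\,d\pi$. The kernel $g_h=aw(u)q$ reproduces $\mathscr P$, so Lemma 2(a) gives

$$B_h\le A\int|g_h|\,u\,|q|\,d\mu=As.\tag{6}$$

Moreover, with $\varphi$ as in Lemma 2(b),

$$S_h^2=a\int w(u)\,d\pi,\qquad \|\varphi\|^2\le\varepsilon_h^2:=\frac{A^2}a\int\frac{(1-u)^2}{w(u)}\,d\pi.\tag{7}$$

By the inequality of the arithmetic and geometric means,

$$\varepsilon_hS_h\le\frac A2\int\Big\{w(u)+\frac{(1-u)^2}{w(u)}\Big\}\,d\pi\le A(1-s+\delta).$$

Adding (6), and then using Lemma 2(b) and (4), we obtain

$$B_h+\varepsilon_hS_h\le(1+\delta)A\le C\varphi(0)\le C\{B(g)+\varepsilon_hS(g)\}.\tag{8}$$

(ii) We claim that $\min(B_h,\varepsilon_h)\to0$ as $h\downarrow h_0$. If $h_0=0$, this follows from $B_h\le h^m/m!$.

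If $h_0>0$, then $(-h_0,h_0)$ contains at most $m-1$ points of the support. Choose $r\in\mathscr P$ with $r(0)=1$ that vanishes at the nonzero ones. By (5) and dominated convergence,

$$\limsup_{h\downarrow h_0}1/a\le w(0)\mu\{0\}.$$

If $\mu\{0\}=0$, then $a\to\infty$. Since $(1-u)^2/w(u)\le2+2\delta$, (7) gives $\varepsilon_h\to0$. If $\mu\{0\}>0$, then $\pi\{0\}=aw(0)\mu\{0\}\to1$. Hence $s\to0$, and $B_h\to0$ by (6).

(iii) We claim that $\limsup_{h\to\infty}S_h\le S(g)$. By (7), $S_h^2\le w(0)a$. By (5), $1/\{w(0)a\}$ is nondecreasing in $h$. Call its limit $\lambda$. If $\lambda=\infty$ there is nothing to prove.

Otherwise the polynomials $q$ stay bounded as $h\to\infty$, since $\nu$ increases with $h$. A subsequence converges to some $r\in\mathscr P$ with $r(0)=1$, and $\|r\|^2\le\lambda$ by Fatou's lemma. Every multiple of $r$ belongs to $\mathscr F_1$, so $B(g)<\infty$ forces $\int gr\,d\mu=1$. Thus $1/\lambda\le S(g)^2$, which proves the claim.

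(iv) The coefficients of $p$ are continuous in $h>h_0$, and hence so is $S_h$. Subtracting from $f$ its Taylor polynomial at 0 shows that

$$|B_h-B_{h'}|\le\frac1{m!}\int|g_h-g_{h'}|\,|t|^m\,d\mu,$$

so $B_h$ is continuous too.

Suppose the theorem fails. Then the relatively closed sets $\{h:B_h\ge B_*\}$ and $\{h:S_h\ge S_*\}$ cover $(h_0,\infty)$. By (8) they are disjoint, so one of them is the whole interval. It is not the second, by (iii) and $C\ge1$. If it is the first, then for all $h$ we have $B_h\ge B_*>0$ and, by (8),

$$C\varepsilon_hS(g)\ge B_*-CB(g)>0.$$

This contradicts (ii). □

Theorem 1 controls bias and standard deviation simultaneously. It therefore applies not only to mean squared error, but to any continuous, nondecreasing, homogeneous criterion in $(B,S)$.

To show that the constant cannot be improved we need two more lemmas. The first rests on Smolyak's observation that linear rules suffice for recovering a linear functional from exact data; see Micchelli and Rivlin (1977).

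**LEMMA 3.** *Let $L$ be a finite linear combination of evaluations at points of $[-1,1]$, and let $Z\subset(-1,1)$ be finite. For each $\eta>0$ let $D_\eta$ consist of $m$ points of $[1,1+\eta]$ and $m$ points of $[-1-\eta,-1]$. There are linear combinations $L_\eta$ of the evaluations on $Z\cup D_\eta$ such that*

$$\limsup_{\eta\to0}\ \sup_{f\in\mathscr H}|Lf-L_\eta f|\le\max\{Lf:f\in\mathscr H_0,\ f=0\text{ on }Z\}.$$

PROOF. Let $E_\eta$ be the supremum of $Lf$ over those $f\in\mathscr H$ that vanish on $Z\cup D_\eta$. By Rolle's theorem such functions satisfy $|f^{(i)}(\pm1)|\le\eta^{m-i}$ for $i<m$. Compactness in $C^{m-1}[-1,1]$ shows that $E_\eta$ is finite and that $\limsup E_\eta$ is at most the stated maximum.

On the subspace of $\operatorname{span}\mathscr H$ that vanishes on $Z\cup D_\eta$, the functional $L$ is bounded by $E_\eta$ times the Lipschitz constant of $f^{(m-1)}$. By the Hahn–Banach theorem, this restriction of $L$ has an extension $L'$ to the whole span with the same bound. Then $L_\eta=L-L'$ annihilates the subspace, so it is a combination of the required evaluations. □

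For a finite design, write $K(x)=g_h(x)\mu\{x\}$. The estimator has mean $\sum K(x)f(x)$ and variance $\sum K(x)^2/\mu\{x\}$.

**LEMMA 4.** *In a finite design, let $X$ be a set of $m$ points of positive $\nu$-mass, and let $y\notin X$. Then*

$$K(y)^2\le C_X\,\frac{\nu\{y\}}{\min_{x\in X}\nu\{x\}},$$

*where $C_X$ depends only on $X$.*

PROOF. We have $K(y)=r(0)$, where $r\in\mathscr P$ is the least squares fit in $L_2(\nu)$ to the indicator of $y$. Comparison with the zero polynomial gives $\sum_Xr(x)^2\nu\{x\}\le\nu\{y\}$. Lagrange's formula gives $r(0)^2\le C_X\sum_Xr(x)^2$. □

**THEOREM 2.** *For every $m\ge2$, the triangular weight has $e_m(w)=c_m^2$, and no weight has a larger value. Indeed, for each $c>c_m$ there is a single finite design in which every weight has $e(w,\mu)\le c^2$.*

PROOF. The triangular weight has $\delta(w)=0$, so its efficiency is at least $c_m^2$ by Theorem 1.

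For the converse, choose $Z$ with $\#Z=m-1$ and $E(Z)<c\,\Pi(Z)$. Take $D_\eta$ as in Lemma 3, with $1\in D_\eta$. Put mass $N^2$ at each point of $X=Z\cup\{1\}$, and mass $N$ at each remaining point of $D_\eta$.

Apply Lemma 3 to $Lf=f(0)$, and fix $\eta$ so small that the maximum bias of $L_\eta$ is less than $c\,\Pi(Z)$. The variance of the corresponding estimator tends to 0 as $N\to\infty$. Hence

$$\limsup_{N\to\infty}\mathscr M(\mu)<c^2\,\Pi(Z)^2.$$

Now take any weight and any allowed $h$. Only $m-1$ design points lie in $(-1,1)$, so $w(1/h)>0$. By monotonicity of $w$, we have $\nu\{x\}\ge N\nu\{y\}$ for $x\in X$ and $y\notin X$. Lemma 4 shows that $K(y)\to0$ for $y\notin X$, uniformly in $w$ and $h$.

The function $f(t)=\prod_{x\in X}(t-x)/m!$ belongs to $\mathscr H$, vanishes on $X$, and has $|f(0)|=\Pi(Z)$. So $B(g_h)\ge\Pi(Z)-o(1)$, uniformly in $w$ and $h$. Any sufficiently large $N$ gives the required design. □

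Thus choosing the shape of the weight to suit the design does not improve the guarantee. The designs in the proof are ordinary homoscedastic designs with replicated observations.

## 3. The maximin efficiency.

We now evaluate the constant (2).

**THEOREM 3.** *We have $c_2=1/2$. For every $m\ge2$,*

$$\frac{\pi(m+1)}8\,4^{-m}\le c_m^2\le\frac{4m^2}{2m-1}\,4^{-m}.$$

PROOF. (i) *Upper bounds.* We know that $c_m\le m!\,E(\varnothing)$. By symmetrization, $E(\varnothing)$ is attained by an even function $f$. If $m=2$, then $|f'(t)|\le\min(t,1-t)$ on $[0,1]$. So $f(0)\le1/4$ and $c_2\le1/2$.

In general, Taylor's formula at 1 gives

$$f(0)=\frac{(-1)^m}{(m-1)!}\int_0^1t^{m-1}f^{(m)}(t)\,dt.$$

Integration by parts on $[-1,1]$ and parity show that $\int_0^1t^jf^{(m)}\,dt=0$ for $j=m-2i$, $1\le i\le\lfloor m/2\rfloor$. Hence $(m-1)!\,f(0)$ is at most the distance in $L_2[0,1]$ from $t^{m-1}$ to the span of these powers.

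By Müntz's formula [Davis (1963)], the distance from $t^n$ to the span of distinct powers $t^j$ is $(2n+1)^{-1/2}\prod_j|n-j|/(n+j+1)$. Here it equals

$$\frac1{\sqrt{2m-1}}\prod_{i=1}^{\lfloor m/2\rfloor}\frac{2i-1}{2(m-i)}=\frac{2^{1-m}}{\sqrt{2m-1}}.$$

This gives the stated upper bound.

(ii) *Lower bound for general $m$.* Given $Z$, let

$$f(t)=(1-t^2)^{m+1}\prod_{z\in Z}\frac{z-t}{1-zt}$$

on $[-1,1]$, and let $f=0$ elsewhere. The product is holomorphic near the closed unit disc and has modulus 1 on the unit circle. For $-1<t<1$, Cauchy's formula gives

$$|f^{(m)}(t)|\le\frac{m!\,2^{m+1}}\pi\int_0^\pi\frac{\sin^{m+1}\theta\,d\theta}{(1-2t\cos\theta+t^2)^{(m+1)/2}}.$$

The reciprocal of the denominator is the generating function of the Gegenbauer polynomials in $\cos\theta$ that are orthogonal for $\sin^{m+1}\theta\,d\theta$. So the integral does not depend on $t$. At $t=0$ it is at most $\{2\pi/(m+1)\}^{1/2}$, since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$.

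Now $f$ vanishes on $Z$, and $|f(0)|=m!\,\Pi(Z)$. Dividing $f$ by the bound on its $m$th derivative, we get

$$E(Z)/\Pi(Z)\ge2^{-m-1}\{\pi(m+1)/2\}^{1/2}.$$

(iii) *Lower bound for $m=2$.* By reflection it suffices to show that $E(\{z\})\ge z/4$ for $0<z<1$. We use the building block of Zhao's (1997) extremal function. An *arc* of length $2\ell$ consists of two parabolic pieces of length $\ell$, with second derivatives $1$ and $-1$ in either order, and with zero slope at both ends. It changes the level by $\pm\ell^2$.

Put

$$\beta=\frac{1-z}{2+\sqrt2},\qquad\alpha=\frac{1-2\beta}{2(1-\beta)},\qquad\gamma=1-\alpha-\beta.$$

Then $0<\beta<\alpha<1/2$ and $\gamma^2=\alpha^2+\beta^2$. Starting from $f(-1)=0$, let $f$ rise along an arc of length $2\alpha$, fall along an arc of length $2\gamma$, and rise along an arc of length $2\beta$. It ends at $f(1)=0$, so it defines a member of $\mathscr H_0$.

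The middle arc runs from $2\alpha-1<0$ to $1-2\beta$, and its midpoint is $\alpha-\beta>0$. On its second half, $f(t)=-\beta^2+(t-1+2\beta)^2/2$. Since $\sqrt2\beta<\gamma$, that half contains $z=1-2\beta-\sqrt2\beta$, and $f(z)=0$. The first half contains 0, and

$$f(0)=\alpha^2-\frac{(1-2\alpha)^2}2=\frac{(1-2\beta)^2-2\beta^2}{4(1-\beta)^2}=\frac z4\cdot\frac{1-(2-\sqrt2)\beta}{(1-\beta)^2}\ge\frac z4.\qquad\square$$

**COROLLARY.** *Let $m=2$. In every design, the local linear estimator with triangular weight and the best bandwidth has maximum risk at most $4\mathscr M(\mu)$. The factor 4 cannot be reduced by any choice of weight.*

Donoho (1994) showed that the linear minimax risk is at most $1.25$ times the minimax risk. So in Gaussian regression this estimator is always within a factor 5 of the best of all estimators.

The proof shows that $c_m=m!\,E(\varnothing)$ when $m=2$. We expect this for all $m$, but have not proved it.

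## 4. The relative efficiency of the Epanechnikov weight.

Let $w_E(u)=(1-u^2)_+$. In the worst case over designs, this weight is again close to optimal without being optimal.

**THEOREM 4.** (a) *For every $m\ge2$, $e_m(w_E)\ge0.96\,c_m^2$.*

(b) *If a regular weight satisfies $e_2(w)=1/4$, then it is proportional to $1-u$ on $[1/2,1]$.*

*Consequently $0.24\le e_2(w_E)<0.25$.*

PROOF. (i) For $w=\frac56w_E$,

$$\frac{\{w(u)-(1-u)\}^2}{2w(u)}=\frac{(1-u)(5u-1)^2}{60(1+u)}\le\frac1{50}.$$

The inequality is equivalent to $1+u(125u^2-175u+61)\ge0$, and the quadratic factor is at least $-1/4$. Since $1.02^{-2}>0.96$, part (a) follows from Theorem 1.

(ii) For (b), suppose that $w(u)/(1-u)$ takes different values at $x_1,x_2\in[1/2,1)$. Define $\phi\in\mathscr H_0$ by

$$\phi(t)=\begin{cases}1/4-t^2/2,&|t|\le1/2,\\(1-|t|)^2/2,&1/2\le|t|\le1.\end{cases}$$

Put $\phi_i=\phi(x_i)$ and $v_i=w(x_i)(1-x_i)$. The vectors $(\phi_i)$ and $(v_i)$ are not proportional, so

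$$J':=\frac{(v_1\phi_1+v_2\phi_2)^2}{v_1^2+v_2^2}<J:=\phi_1^2+\phi_2^2.$$

Let $\mu$ have mass 1 at $x_1$ and $x_2$, mass $N^2$ at $1$ and $1+\eta$, and mass $N$ at $-1-\eta$ and $-1-2\eta$. We let $\eta\to0$, with $N=N(\eta)\to\infty$ as fast as is needed below.

(iii) Put $\lambda_i=\phi_i/\{4(1+J)\}$ and $Lf=f(0)-\sum\lambda_if(x_i)$. For $f\in\mathscr H_0$,

$$Lf=\int_{-1}^1f''G\,dt,\qquad G(t)=\frac{|t|}2-\frac14-\sum\lambda_i(t-x_i)_+.$$

Since $\lambda_1+\lambda_2<1/2$, the function $G$ has the sign of $\phi''$. So the maximum of $L$ over $\mathscr H_0$ is $L\phi=1/\{4(1+J)\}$.

Apply Lemma 3 with $Z=\varnothing$, and with $2\eta$ in place of $\eta$. Use the coefficients $\lambda_i$ at $x_i$, and the coefficients given by the lemma at the other four points. This estimator shows that

$$\limsup\mathscr M(\mu)\le(L\phi)^2+\lambda_1^2+\lambda_2^2=\frac1{16(1+J)}.\tag{9}$$

(iv) Take any sequence $\eta\to0$ and any bandwidths for which the local linear risk is at most $1/4$. Then $K(x_1)^2+K(x_2)^2\le1/4$, and along a subsequence $K(x_i)\to k_i$.

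At each of the two negative design points, either $\nu$ vanishes or Lemma 4 applies with $X=\{1,1+\eta\}$. In both cases $K\to0$ there. The identities $\sum K(x)(1-x)=1$ and $\sum K(x)=1$ now give

$$-\eta K(1+\eta)\to\kappa,\qquad\eta K(1)\to\kappa,\qquad\kappa=1-\sum k_i(1-x_i)>0.$$

So eventually $h>1+\eta$ and $p(t)=\gamma(z-t)$, with $\gamma>0$ and $1<z<1+\eta$.

Pass to a further subsequence along which $h$ either tends to 1 or stays away from 1. In the first case $(k_1,k_2)$ is a multiple of $(v_1,v_2)$. In the second case $w((1+\eta)/h)$ is bounded below, so

$$\gamma\eta=p(1)-p(1+\eta)=O(\eta^{-1}N^{-2}).$$

Then $\gamma\to0$ and $k_1=k_2=0$, which is again a multiple of $(v_1,v_2)$.

Evaluating the bias at $f(t)=(1-t)(1+\eta-t)/2$ shows that the lower limit of the risk is at least

$$k_1^2+k_2^2+\big(\tfrac12-k_1\phi_1-k_2\phi_2\big)^2\ge\frac1{4(1+J')}.$$

The same bound is trivial for bandwidths whose risk exceeds $1/4$. Together with (9), this gives

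$$e_2(w)\le\frac{1+J'}{4(1+J)}<\frac14.\qquad\square$$

The unfavorable designs constructed so far put most of their mass away from the point of estimation. For symmetric designs whose density does not increase away from that point, Zhao's design turns out to be the least favorable one.

We use the following results of Zhao (1997, Sections 2 and 3) for $m=2$. Among $f\in\mathscr H$ with $f(0)=1$, the integral $\int f^2dt$ is minimized by an even function $f_0$ of compact support. The minimum is $I=2\times0.76402\ldots$, and $\mathscr M(\sigma^{-2}dt)=\frac15(4/I)^{4/5}\sigma^{8/5}$.

**THEOREM 5.** *Let $m=2$, and let $\mu$ have an even density $\rho$ that is nonincreasing on $(0,\infty)$. Then*

$$e(w_E,\mu)\ge4\Big(\frac4{15I}\Big)^{4/5}=0.9897\ldots,$$

*with equality when $\rho$ is constant.*

PROOF. Let $F(t)=(h^2-t^2)_+/2$. By continuity we can choose $h$ so that $\int Ft^2\,d\mu=2$. By symmetry, $g_h=F/\int F\,d\mu$, and hence $B(g_h)\le1/\int F\,d\mu$. Also,

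$$F(0)\int F\,d\mu=\int F\,(F+t^2/2)\,d\mu=1+\|F\|^2.$$

Therefore the maximum risk of $g_h$ is at most $F(0)^2/(1+\|F\|^2)$.

Let $f(t)=bf_0(t/\sqrt b)\in\mathscr H$, where $b$ is chosen so that

$$\int f^2dt=b^{5/2}I=4h^5/15=\int F^2dt.$$

On $[-h,h]$ both $f-F$ and $-f-F$ are convex. So their maximum $|f|-F$ is convex and even there, and hence nondecreasing on $[0,h]$. It is nonnegative beyond $h$. Thus there is $t_0>0$ such that $f^2-F^2\le0$ for $|t|<t_0$ and $f^2-F^2\ge0$ for $|t|>t_0$. It follows that

$$\|f\|^2-\|F\|^2=\int(f^2-F^2)\{\rho-\rho(t_0)\}\,dt\le0.$$

By (4), $e(w_E,\mu)\ge b^2/F(0)^2$, which is the stated constant.

When $\rho=\sigma^{-2}$, the best Epanechnikov risk is

$$\min_h\Big\{\frac{h^4}{100}+\frac{3\sigma^2}{5h}\Big\}=\frac{15^{4/5}}{20}\sigma^{8/5},$$

and equality follows from Zhao's value of $\mathscr M$. □

## 5. Two negative results.

Theorem 1 does not extend to all familiar weights, nor to higher dimensions. In the plane we take the class of functions whose gradient is $\mathrm{Lip}(1)$, and local linear fits with weights $w(|t|/h)$, where $|t|$ is the Euclidean norm.

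**THEOREM 6.** (a) *The Gaussian weight $w(u)=e^{-u^2}$ has $e_m(w)=0$ for every $m\ge2$.*

(b) *In the plane, the infimum over designs of the efficiency of the local linear estimator is 0 for every weight.*

PROOF. (i) Let $0<\eta<1/(2m)$. Put masses $1$, $1/\eta$ and $N$, respectively, at the points of

$$X_1=\{\eta,\dots,m\eta\},\qquad X_2=\{(m+1)\eta,\dots,2m\eta\},\qquad X_3=\{2,\dots,m+1\}.$$

Polynomial extrapolation from $X_2$ shows that $\mathscr M(\mu)=O(\eta)$, uniformly in $N$.

Fix $f\in\mathscr H_0$ with $f(0)>0$. By Lemma 4 with $X=X_1$, the coefficients $K$ on $X_2$ tend to 0 as $h\to0$, uniformly in $N$. So there is $h_1=h_1(\eta)$ such that $|\sum_{X_2}Kf|\le f(0)/2$ for $h\le h_1$. As $f$ vanishes on $X_3$, these bandwidths satisfy

$$f(0)/2\le B(g_h)+\sqrt m\,\sup|f|\,S(g_h).$$

For $h\ge h_1$, Lemma 4 with $X=X_3$ shows that the coefficients on $X_1\cup X_2$ tend to 0 uniformly as $N\to\infty$. The absolute bias at $\prod_{x\in X_3}(t-x)/m!$ then tends to $m+1$.

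So for large $N$ the risk of every bandwidth exceeds a positive constant that does not depend on $\eta$. Letting $\eta\to0$ proves (a).

(ii) Let $0<\eta<1$. Put mass $N^2$ at each point of $X=\{(1,1),(1,-1),(1-\eta,0)\}$, and mass $N$ at $y=(2,0)$. The estimator with coefficients $1,1,-1$ at $(1,1),(1,-1),y$ is exact for affine functions. Its bias is at most $(2+2+4)/2=4$, and its variance tends to 0 as $N\to\infty$.

Any allowed bandwidth gives positive weight to all of $X$, and $y$ is the farthest design point. The proof of Lemma 4 applies to affine functions on the plane, so $K(y)\to0$ uniformly in $w$ and $h$. The function

$$f(t_1,t_2)=\tfrac12\{t_2^2-(t_1-1+\eta)/\eta\}$$

belongs to the class, vanishes on $X$, and has $f(0)=(1-\eta)/(2\eta)$. Hence the upper limit of the efficiency as $N\to\infty$ is at most $64\eta^2/(1-\eta)^2$. Letting $\eta\to0$ proves (b). □
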